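# On the Cost of Exact Model Averaging in the Presence of Short and Unpredictable Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gossip learning (GL) needs no server, which makes it attractive for mobile networks whose nodes are often inaccessible. In such networks a contact carries only a small part of a model. On a fixed network this does little harm, because pipelining makes averaging all models about as cheap as sending one. It has been unclear whether the same is true when the topology changes unpredictably. In this paper we prove that it is, up to a factor $O(\log^2 n)$ and packet headers, on every time-varying directed network of $n$ nodes. We first replace the preserved average of classical gossip by a weaker invariant, whose weights are chosen after the contacts have happened. We then show that a small set of nodes always overhears a constant fraction of the data that remains to be summed. For a model of $K$ packets on a $B$-connected network, exact averaging takes $O((K+n)B\log^2 n)$ rounds. The best earlier bound that we know is $O(KnB)$, and $(K+n-2)B$ rounds are necessary. An accelerated learning rate follows.

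## I. Introduction

Collaborative training alternates between local computation and averaging. In a swarm of unmanned aerial vehicles, the averaging has to be done over opportunistic radio contacts. A model with millions of parameters occupies many packets, and the receivers can change from one packet to the next. Counting exchanges of whole models therefore hides much of the cost.

Let a model occupy $K$ packets. On a fixed connected network, the packets can be summed in a pipeline along a spanning tree in $O(K+n)$ rounds. On a changing network, the known approaches pay the product of $K$ and $n$. One approach averages the model packet by packet, and each packet may need $n-1$ hops. The other delivers all $nK$ packets to all nodes by network coding. The tree cannot be repaired in an obvious way, since its links may vanish while partial sums are in transit.

Our starting point is an observation of Liu et al. [1]. When nodes become inaccessible, the average of the local models no longer describes the network. They instead split the nodes by accessibility, and they suggest re-weighting a model according to its contact history. Our protocol loosely resembles this. The nodes mix their data with no attempt to preserve the average. They then find out which data was accessible to which nodes, and only afterwards choose the weights.

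Our aim is to determine the cost of averaging when bandwidth is limited and future contacts are unknown. We make three contributions.

- We prove a structural property of time-varying directed networks. Within $O(\log n)$ times the time needed to deliver one model, a small set of nodes can collect a constant fraction of all outstanding data (Proposition 1).
- We give a protocol that computes the exact sum of $n$ models in $O(\log^2 n)$ such delivery times (Theorem 1). One delivery time is necessary even if the future is known (Theorem 2).
- We derive an accelerated convergence bound for GL with finite-precision messages (Theorem 3), and we evaluate the delivery time under worst-case and random outages.

Table I lists the notation.

**Table I. Notation and definitions.**

| Notation | Definition |
|---|---|
| $n\ge2$, $d$ | Number of nodes and of model parameters |
| $\mathbb F$, $q$ | A prime field and its size |
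| $b$, $s$ | Symbols per packet, and payload symbols per packet |
| $K=\lceil d/s\rceil$ | Packets per model |
| $D(K)$ | Time needed to deliver $K$ packets between any two nodes |
| $\ell_v$, $\Lambda$ | Packets in the share of node $v$, and their total |
| $\rho(U)$ | Amount of data accessible to the node set $U$ |
| $N$ | Number of transmissions during a run |

## II. Related Work

GL was introduced in [2], and most analyses of it rest on averaging protocols. On undirected $B$-connected networks, average-preserving gossip reaches accuracy $\varepsilon$ in $O(n^2B\log(1/\varepsilon))$ exchanges [3]. Olshevsky and Tsitsiklis proved a matching bound for memoryless smooth rules and asked what additional state can achieve [4]. Linear time is possible on fixed graphs [5]. On time-varying directed graphs, push-sum requires out-degrees [6]. The recent protocol PULM removes that requirement, but its worst-case guarantee is exponential in $nB$ [7]. Rates in terms of spectral parameters are given in [8], [9]. All of these works let a whole vector cross a link in one round. Bandwidth-aware results include ring all-reduce [10], throughput-optimal in-network computation [11], and Tyurin's time complexities for decentralized optimization [12]. They concern a fixed topology.

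Network coding solves two neighboring problems. First, random linear coding attains cut bounds for dissemination without knowing the topology [13], [14]. In the dynamic networks of [15], it delivers $k$ packets to all nodes in $O(k+n)$ rounds [16]. Taking $k=nK$ gives the best earlier bound for our problem that we know. Second, on a network known in advance, one receiver can compute a sum at the cut rate by transposing a multicast code [17], [18]. In a time-varying network this construction is not causal, because each source must precode for contacts that have not yet happened. To our knowledge, no causal protocol was known to come within a polylogarithmic factor of the cut bound.

We borrow three further devices. Lemma 1 below is standard network coding [13], [14]. Aggregating in stages onto shrinking sets is familiar from static network design [19]. The thinning fixed point in Appendix B is modeled on the reduced-load equations of loss networks [20]. The new ingredient is Proposition 1 and its use for aggregation.

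## III. Problem Setup and Assumptions

### A. Gossip Learning over Short Contacts

The nodes wish to minimize
$$F(w)=\frac1n\sum_{i=1}^nF_i(w),\qquad w\in\mathbb R^d,$$
where only node $i$ can access $F_i$. An iteration has three steps.

1. **Local training.** Node $i$ computes a gradient or a model update and encodes it in fixed point as $x_i\in\mathbb F^d$.
2. **Summation.** Every node obtains $S=\sum_ix_i$.
3. **Model update.** Every node applies the same update, computed from $S$.

We pad each $x_i$ with zeros and view it as a $K\times s$ matrix, with one row per packet.

In each round the network offers a finite set of *transmissions*. A transmission has one sender and a possibly empty set of receivers. The sender fills it with one packet, computed from what it knew at the end of the previous round, and is not told who receives it. Radio broadcast is one transmission per node. A link of rate $c$ is $c$ transmissions with a single receiver. An inaccessible node neither hears nor is heard.

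We ask three questions. **(1) What should the nodes preserve in place of the average? (2) Is summing $n$ models much harder than delivering one? (3) What learning rate results?**

### B. Assumptions and Notation

**Definition 1.** The *time-expanded network* of rounds $t_0+1,\dots,t_1$ has a vertex $(v,t)$ for every node $v$ and every $t_0\le t\le t_1$. The vertices with the same $t$ form *layer* $t$.

- Each storage edge $(v,t-1)\to(v,t)$ has infinite capacity.
- Each transmission of round $t$ that has a receiver gives a further vertex $\pi$. If the sender is $u$, there is an edge $(u,t-1)\to\pi$ of capacity 1. For each receiver $v$ there is an edge $\pi\to(v,t)$ of infinite capacity.

**Definition 2.** The interval *carries $K$ packets* if, for all $u\ne v$, the maximum flow from $(u,t_0)$ to $(v,t_1)$ is at least $K$. The *delivery time* $D(K)$ is the least $D$ such that every interval of $D$ rounds carries $K$ packets.

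Thus $D(K)$ is the time needed to send one model between two nodes, with full knowledge of the future and no competing traffic. Flows in consecutive intervals add, so $D(2K)\le2D(K)$.

**Assumption 1.** The run is divided into *epochs* of $D$ rounds, and each epoch carries $K$ packets. In particular, any $D\ge D(K)$ qualifies.

**Assumption 2.** The nodes know $n$, $K$, $D$, their own indices and the round number, and they share a random string. The transmissions are unknown in advance and independent of this string.

The last assumption is used only in Theorem 3.

**Assumption 3.** Each $\nabla F_i$ is $L$-Lipschitz, $F$ is $\mu$-strongly convex with minimum value $F^*$, and $\kappa=L/\mu\ge2$.

## IV. Convergence Analysis

A node cannot know which of its packets will meet which others. We therefore separate moving data from weighting it, and we measure progress by the amount of data that still has to be combined.

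### A. Shares and Accessible Data

**Definition 3.** A *sharing* of $S$ is a factorization $S=EZ$, with $E\in\mathbb F^{K\times\Lambda}$ and $Z\in\mathbb F^{\Lambda\times s}$. Each row of $Z$ is held by one node, its owner. All nodes know $E$ and the owners. Node $v$ owns $\ell_v$ rows, and $\Lambda=\sum_v\ell_v$ is the *load*.

Initially $Z$ stacks the inputs, $E=[I\ \cdots\ I]$ and $\Lambda=nK$. Put $m=32\lceil\log_2(2n)\rceil$. A *phase* transforms one sharing into another in four steps.

1. **Mixing ($m$ epochs).** A packet consists of a header $h\in\mathbb F^\Lambda$ and the payload $hZ$. Each node starts by storing its own rows, with unit vectors $e_j$ as headers. In every transmission it sends a uniformly random linear combination of its stored packets. Node $v$ stores a received packet if the header lies outside the span $V_v$ of its stored headers.
2. **Reporting (2 epochs).** Every node learns all the spaces $V_v$. Appendix C does this with short logs.
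3. **Selection.** Write $V_U=\sum_{u\in U}V_u$ and start with $U=\emptyset$. For $v=1,\dots,n$, add $v$ to $U$ if this increases $\dim V_U$ by at least $2K$. The members of $U$ are the *collectors*.
4. **Re-weighting.** By a fixed rule, choose $\Lambda-\dim V_U$ unit vectors $e_j$, $j\in J$, that span $\mathbb F^\Lambda$ together with $V_U$. Then write
$$E=\sum_{u\in U}H_u+\sum_{j\in J}g_je_j,$$
where the rows of $H_u$ lie in $V_u$ and each $g_j\in\mathbb F^K$ is a column vector. Collector $u$ computes the $K$ rows of $H_uZ$ from its stored packets. The owners of the rows $Z_j$, $j\in J$, keep them. Everything else is discarded.

Steps 3 and 4 need no communication. They split the sum into a part that was accessible to the collectors and a part that was not:
$$S=\underbrace{\sum_{u\in U}H_uZ}_{\text{accessible}}+\underbrace{\sum_{j\in J}g_jZ_j}_{\text{inaccessible}}.$$
This is a new sharing. Since $\dim V_U\ge2K|U|$, its load satisfies
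$$\Lambda'=K|U|+\Lambda-\dim V_U\le\Lambda-\tfrac12\dim V_U.\tag{1}$$

It remains to show that $\dim V_U$ is large. Number the layers of the mixing step $0,\dots,T$. Add a source $o$ with an edge of capacity $\ell_v$ to each $(v,0)$. Let $\rho(U)$ be the maximum flow from $o$ to $\{(u,T):u\in U\}$. For each fixed $U$, random coding gives $\dim V_U=\rho(U)$ with high probability.

**Proposition 1.** *Suppose that $\Lambda\ge2K$ and that each of the $m$ epochs carries $K$ packets. If*
$$\rho(U\cup\{v\})<\rho(U)+2K\quad\text{for every node }v,\tag{2}$$
*then $\rho(U)>\Lambda/9$.*

The proof is given in Appendix B.

*Remark 1.* The hypothesis concerns one pair of nodes at a time, and all pairs may share the same bottleneck. The conclusion is a simultaneous flow that can be of order $nK$. Intuitively, traffic that cannot pass a bottleneck piles up in front of it, and the nodes there make good collectors. The network can postpone this by scattering the traffic over fresh relays. The proof shows that the number of relays required grows geometrically, so they run out after $O(\log n)$ epochs.

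### B. Averaging and Learning under Node Inaccessibility

The full protocol runs $\lceil18\ln n\rceil$ phases and then mixes for two more epochs. A node with $V_v=\mathbb F^\Lambda$ recovers $Z$ and outputs $EZ$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $q>\max\{nK,N\}$. The protocol ends after*
$$\big(\lceil18\ln n\rceil(m+2)+2\big)D=O(D\log^2n)$$
*rounds. Each packet has $s$ payload symbols and at most $8n(n+K)$ header symbols. No node outputs a wrong value, and all nodes output $S$ with probability at least $1-n^2N/q$.*

The proof is given in Appendix C.

**Theorem 2.** *Consider any protocol with packets of $b$ symbols, even one that knows the network in advance. Suppose that, for every input given at the start of an interval, each node outputs $S$ by the end of the interval with probability greater than $1/2$. Then the interval carries $\lceil d/b\rceil$ packets. Hence a time bound that holds for every starting round is at least $D(\lceil d/b\rceil)$.*

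The proof is given in Appendix D.

*Remark 2.* Take $s=\lceil b/2\rceil$. If $b\ge16n(n+K)$, the header fits in the rest of the packet. Also $K\le2\lceil d/b\rceil$, so $D(K)\le2D(\lceil d/b\rceil)$. The two theorems then match up to $O(\log^2n)$ on each individual network, with all headers counted.

*Remark 3.* If $D(K)$ is unknown, the nodes can try $D=1,2,4,\dots$ and keep their first output. Outputs are never wrong, so the time until all nodes have the sum grows by a factor of at most four.

Call a network *$B$-connected* if the sender-to-receiver arcs of any $B$ consecutive rounds form a strongly connected digraph. For such networks the packet size need not depend on $d$.

**Corollary 1.** *Let $b\ge32n^2$ and $q>\max\{n^2,N\}$, and let Assumption 2 hold with $B$ known. On every $B$-connected network, the sum of $n$ vectors in $\mathbb F^d$ can be computed in*
$$O\big((d/b+n)B\log^2n\big)$$
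*rounds, with failure probability at most $n^2N/q$. On some $B$-connected network, every protocol needs $(\lceil d/b\rceil+n-2)B$ rounds.*

The proof is given in Appendix D.

**Theorem 3.** *Let Assumptions 1–3 hold. Let $w^0$ be a common starting point, with $F(w^0)-F^*\le\Delta$ and $0<\varepsilon\le\Delta$. Put*
$$\eta=\sqrt{\frac{\mu\varepsilon}{32\kappa d}},\qquad G=\max_i\|\nabla F_i(w^0)\|+7L\sqrt{2\Delta/\mu},$$
*and let $q>\max\{nK,\,N,\,2n(G/\eta+1)\}$. With probability at least $1-n^2N/q$, all nodes obtain the same $w$ with $F(w)-F^*\le\varepsilon$ after*
$$O\big(D\log^2n\cdot\sqrt\kappa\,\log(8\Delta/\varepsilon)\big)$$
*rounds. In the setting of Corollary 1, $D$ can be replaced by $(d/b+n)B$.*

The proof is given in Appendix E.

*Remark 4.* Inaccessibility leaves no residual bias. Data heterogeneity enters only through the word length $\log q$. Theorem 2 concerns a single summation, and we do not claim that the product in Theorem 3 is a lower bound for all learning algorithms.

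### C. Practical Implications

*1) Design for the delivery of one model.* Up to logarithmic factors, the cost of averaging is set by $D(K)$. Spectral gaps, symmetric links and long contacts are not needed.

*2) Choose weights after the contacts.* A lost packet removes no mass from the system, because an owner discards a row only after the reports show that it is covered.

*3) Reuse server-based methods.* Any synchronous method whose server only adds fixed-point vectors is reproduced exactly, so its convergence analysis carries over.

## V. Examples

We report no experiments. Instead, we evaluate the bounds in two settings.

### A. Worst-Case Outages

Table II compares guarantees for one average on $B$-connected networks, with one transmission per node and round. The first two methods are applied packet by packet.

**Table II. Rounds for one average of a $K$-packet model.**

| Method | Links | Rounds |
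|---|---|---|
| Average-preserving gossip [3] | Undirected | $O(Kn^2B\log(1/\varepsilon))$ |
| PULM [7] | Directed | $Kn^{O(nB)}\log(1/\varepsilon)$ |
| Coded all-to-all delivery [16] | Directed | $O(KnB)$ |
| **This paper** | Directed | $O((K+n)B\log^2n)$ |
| Lower bound | Either | $(K+n-2)B$ |

For $K\ge n$, the gain over the best earlier entry is of order $n/\log^2n$.

### B. Random Outages and Mobility

Divide time into windows of $\tau$ rounds, where $\tau$ is, for example, the typical length of an outage. Assume the following for every window and every nonempty proper node set $A$. Conditionally on earlier windows, some packet sent from $A$ is received outside $A$ with probability at least $p$. No window has to be connected.

Take an epoch of $M\ge\max\{2n,4K/p\}$ windows. The source side of a finite cut between two nodes is a growing set of nodes. It has at most $(M+2)^n$ possible histories at the window boundaries, and each history leaves the set unchanged in at least $M/2$ windows. Every such window in which a packet leaves the set adds at least 1 to the cut.

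For a fixed history, the Chernoff bound gives at least $pM/4\ge K$ such windows, except with probability $e^{-pM/16}$. By a union bound over histories, the epoch carries $K$ packets with probability at least $1-\delta$ for
$$D=M\tau=O\Big(\frac{\tau}{p}\big(K+n\log\frac np+\log\frac1\delta\big)\Big).$$
A further union bound over the epochs of a run gives Assumption 1.

## VI. Conclusion

We have shown that, on an arbitrary time-varying directed network, averaging all models costs only $O(\log^2n)$ times as much as delivering one, provided that a packet is large enough to hold its header. Model size and network size therefore enter the cost additively, as they do on a fixed network.

The result is asymptotic, and its constants are too large to help a small swarm. A node may store up to $nK$ packets during a phase, and the network must be independent of the coding coefficients. We leave open whether these restrictions can be removed and whether the factor $\log^2n$ can be reduced.

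## Appendix

### A. Standard Facts on Flows and Coding

**Lemma 1.** *Consider a mixing step with $j$ epochs and $N'$ transmissions.*

*(a) The function $\rho$ is submodular.*

*(b) For every node $v$, $\rho(\{v\})\ge\min\{\Lambda,jK\}$.*

*(c) For each fixed $U$, $\dim V_U=\rho(U)$ with probability at least $1-N'/q$.*

*Proof.* (a) Take the sink sides of minimum cuts for $U$ and $U'$. Their union is a sink side for $U\cup U'$, and their intersection is one for $U\cap U'$. The capacity entering a vertex set is submodular, which gives the claim.

(b) Consider a finite cut between $o$ and $(v,T)$. If all of layer 0 is on the sink side, the capacity is at least $\Lambda$. Otherwise some $(u,0)$ is on the source side. Storage edges are infinite, so every $(u,t)$ is on the source side and every $(v,t)$ is on the sink side. Each epoch then contributes at least $K$.

(c) Fix a minimum cut. By induction on time, every header on its sink side is spanned by the initial unit vectors on that side and the headers of the cut transmissions. Hence $\dim V_U\le\rho(U)$.

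Conversely, decompose an integral maximum flow into $\rho(U)$ paths, which share no transmission. Label the paths by distinct unit vectors owned by their first nodes. Process the transmissions in time order. When a path uses a transmission, replace its label by the transmitted header.

Suppose that the labels are independent before such a replacement. The old label lies in the sender's span, so the span of the other labels meets the sender's span in a proper subspace. The new header is uniform on the sender's span, so independence is lost with probability at most $1/q$. If it is never lost, the final labels are $\rho(U)$ independent vectors in $V_U$. ∎

### B. Proof of Proposition 1

By Lemma 1(b), the empty set violates (2), so we can fix $u^*\in U$. Write $\rho=\rho(U)$, and suppose for contradiction that $\rho\le\Lambda/9$.

**Step 1: Catchments.** Fix a maximum flow $f$ from $o$ to $\{(u,T):u\in U\}$. In the residual network, an edge of capacity $c$ gives a forward arc of capacity $c-f$ and a backward arc of capacity $f$. Arcs of capacity zero are deleted, and $r_a$ denotes the capacity of arc $a$.

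Let $X$ be the set of vertices reachable from $o$ in the residual network. No residual arc leaves $X$. Since $f$ is maximum, $(u,T)\notin X$ for all $u\in U$. The infinite storage edges then give $(u^*,t)\notin X$ for all $t$.

For every $v$ with $(v,T)\in X$, there is a set $Y_v\subseteq X\setminus\{o\}$ containing $(v,T)$ such that
$$\sum_{a\text{ from }X\setminus Y_v\text{ to }Y_v}r_a<2K.\tag{3}$$
Otherwise the residual network on $X$ would carry a flow of value $2K$ from $o$ to $(v,T)$, and adding it to $f$ would contradict (2). We fix one such set for each $v$ and call it a *catchment*.

No infinite arc leaves $X$, and by (3) none goes from $X\setminus Y_v$ to $Y_v$. This gives the following property.

> **(P)** Suppose that $x\in X$ and that a path of infinite edges leads from $x$ to $x'$. Then $x'\in X$, and every catchment that contains $x'$ also contains $x$.

**Step 2: Packings.** A *packing at layer $t$* is a function $\omega\ge0$ on the nodes, supported on $\{u:(u,t)\in X\}$, such that
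$$\sum_{u:\,(u,t)\in Y}\omega(u)\le1\quad\text{for every catchment }Y.\tag{4}$$
Its size is $|\omega|=\sum_u\omega(u)$.

By (P), a packing at layer $t$ is also a packing at every later layer. Also by (P), $(u,t)\in X$ implies $(u,T)\in X$ and $(u,t)\in Y_u$. Hence $\omega(u)\le1$ for every $u$, and
$$|\omega|\le n.\tag{5}$$

Let $\omega_0(u)$ be the residual capacity of the edge $o\to(u,0)$, divided by $2K$. By (3), this is a packing at layer 0. Its size is $(\Lambda-\rho)/(2K)\ge4\Lambda/(9K)$, so
$$|\omega_0|\ge\tfrac89,\qquad K|\omega_0|\ge4\rho.\tag{6}$$
We will show that any packing with $K|\omega|\ge4\rho$ yields a packing of twice the size 32 epochs later.

**Step 3: Residual flows within an epoch.** Consider an epoch with first layer $t$ and last layer $t'$. Let $R$ consist of its vertices that lie in $X$, together with the residual arcs of its edges between those vertices.

Let $\alpha_u$ be the amount of $f$ that leaves $(u,t)$. All of $f$ passes through layer $t$, so $\sum_u\alpha_u=\rho$. Add to $R$ a drain vertex $\bot$. For each $(u,t)\in X$ with $\alpha_u>0$, add an arc $(u,t)\to\bot$ of capacity $\alpha_u$.

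*Claim: every $(u,t)\in X$ can send a flow of value $K$ to $\bot$ in $R$.*

Let $W$ be a vertex set of $R$ that contains $(u,t)$ and not $\bot$. Let $\overline W$ be its complement among all vertices of the epoch. Let $\alpha(W)$ be the sum of $\alpha_{u'}$ over $(u',t)\in W$. No residual arc leaves $X$, so the capacity leaving $W$ in $R$ equals
$$c(W,\overline W)-f(W,\overline W)+f(\overline W,W)+\alpha(W),$$
where only edges of the epoch are counted.

Within the epoch, $f$ has supplies $\alpha$ on layer $t$, has demands on layer $t'$, and is conserved elsewhere. Thus $f(W,\overline W)-f(\overline W,W)\le\alpha(W)$, and the displayed capacity is at least $c(W,\overline W)$. Since $W$ contains $(u,t)$ and not $(u^*,t')$, and the epoch carries $K$ packets, we have $c(W,\overline W)\ge K$. The max-flow min-cut theorem proves the claim.

**Step 4: Thinning.** Let $\omega$ be a packing at layer $t$ with $K|\omega|\ge4\rho$. For each $u$ in its support, decompose the flow of Step 3 into simple paths, discard any cycles, and multiply the path weights by $\omega(u)$. This gives finitely many paths $P$, with weights $\gamma_P$ that sum to $K|\omega|$. The paths that start at $(u,t)$ put weight at most $\omega(u)r_a$ on each arc $a$ of $R$.

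Together these paths may overload an arc. We let each arc $a$ pass a fraction $\sigma_a\in[0,1]$ of all traffic offered to it and drop the rest at its tail. The offered traffic is
$$O_a(\sigma)=\sum_{P\ni a}\gamma_P\prod_{a'\text{ before }a\text{ on }P}\sigma_{a'}.$$
Set $\sigma_a=1$ on infinite arcs. On finite arcs, require
$$\sigma_a=\frac{2r_a}{\max\{2r_a,\,O_a(\sigma)\}}.$$
The right side defines a continuous map of a cube into itself, so a solution exists by Brouwer's theorem. At a solution, arc $a$ passes at most $2r_a$, and it drops traffic only if $O_a>2r_a$.

The arcs into $\bot$ pass at most $2\rho$ in total. Therefore
$$\text{total dropped traffic}\ \ge\ K|\omega|-2\rho\ \ge\ \tfrac12K|\omega|.\tag{7}$$

Now fix a catchment $Y$. Let $r_R(Y)$ be the total capacity of the arcs of $R$ that enter $Y$. Call traffic *foreign* if its path starts outside $Y$.

By (4), the traffic offered to an arc $a$ that is not foreign is at most $r_a$. An arc that drops traffic is offered more than $2r_a$, and it drops the same fraction from every path. Hence at least half of what any arc drops is foreign.

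Foreign traffic dropped at a vertex of $Y$ has first been passed by an arc entering $Y$. These arcs pass at most $2r_R(Y)$ in total. Therefore
$$\text{traffic dropped at vertices of }Y\ \le\ 4r_R(Y).\tag{8}$$

**Step 5: Doubling.** Apply Step 4 separately to 32 consecutive epochs, using the same $\omega$ in each. This is allowed because $\omega$ remains a packing at later layers. Let $t''$ be the last layer of these epochs.

Assign each vertex $(u,\cdot)$ to node $u$, and assign each transmission vertex to one of its receivers. From every vertex of these epochs that is assigned to $u$, a path of infinite edges leads to $(u,t'')$. Define $\omega'(u)$ as $1/(8K)$ times the traffic dropped, over the 32 epochs, at vertices assigned to $u$.

Traffic is dropped only at vertices of $X$. By (P), $\omega'$ is therefore supported on $\{u:(u,t'')\in X\}$. If $(u,t'')$ lies in a catchment $Y$, then (P) also shows that all traffic counted in $\omega'(u)$ was dropped inside $Y$.

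Different epochs have disjoint edge sets, so by (3) their values $r_R(Y)$ sum to less than $2K$. By (8),
$$\sum_{u:\,(u,t'')\in Y}\omega'(u)\le\frac{4\cdot2K}{8K}=1.$$
So $\omega'$ is a packing at layer $t''$. By (7),
$$|\omega'|\ge\frac{32\cdot K|\omega|/2}{8K}=2|\omega|.$$

Start from $\omega_0$, which satisfies (6), and repeat this construction $\lceil\log_2(2n)\rceil$ times. The condition $K|\omega|\ge4\rho$ persists because the size grows. After $m$ epochs we have a packing of size at least $\frac89\cdot2n>n$, which contradicts (5). ∎

### C. Proof of Theorem 1

**Logs.** During mixing, the coefficients of each transmission are read from a fresh part of the shared string, indexed by the sender and a serial number. Each packet also carries three symbols: the sender, the serial number, and the number of packets that the sender had stored when it formed the combination. Each of these fits in one symbol because $q>\max\{nK,N\}$.

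A node logs these triples for the received packets that it stores. By (1) the load never exceeds $nK$, so a node stores at most $nK$ packets. We pad each log to $3nK$ symbols. Every logged header is a known combination of headers that its sender stored earlier. By induction on time, the $n$ logs therefore determine all the spaces $V_v$.

**Reporting.** Put $k_1=\lceil K/n\rceil$ and $k_2=\lceil n/K\rceil$. Each node cuts its log into $k_1$ fragments. The nodes mix the $nk_1$ fragments for two epochs, placing $k_2$ independent coded fragments in the header of each transmission.

Measured in fragments, an epoch carries $k_2K$. Also $nk_1\le n+K\le2k_2K$. Suppose that the step has $N'$ transmissions. By Lemma 1(b) and (c), all nodes decode all logs except with probability at most $nk_2N'/q\le n^2N'/q$.

**Header size.** A mixing header has at most $nK+3$ symbols. A reporting header has $k_2(nk_1+\lceil3nK/k_1\rceil)$ symbols. This is at most $8n^2$ if $K\le n$, and at most $2K+3n^2$ if $K>n$. All these sizes are at most $8n(n+K)$.

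**No wrong outputs.** A node that fails to decode the logs withdraws. From then on it sends zero packets and gives no output. All remaining nodes hold the same logs, so they compute the same sharing. If another reporting step follows a withdrawal, one log is missing and every node withdraws. In the final step, every payload equals its header times $Z$. A node with $V_v=\mathbb F^\Lambda$ therefore outputs $EZ=S$.

**Progress.** Condition on the state at the start of a phase. Run the selection rule with $\rho$ in place of dimension. It evaluates $n$ sets, and these sets do not depend on the coefficients used in the phase.

By Lemma 1(c), dimension and $\rho$ agree on all $n$ sets except with probability at most $nN'/q$, where $N'$ now counts the transmissions of the mixing step. When they agree, the actual rule selects the same $U$, and $\dim V_U=\rho(U)$.

A rejected node had marginal value below $2K$ with respect to a subset of $U$. By Lemma 1(a), $U$ therefore satisfies (2). If $\Lambda\ge2K$, Proposition 1 and (1) give $\Lambda'\le\frac{17}{18}\Lambda$.

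The load starts at $nK$ and never increases, and $(17/18)^{18\ln n}\le1/n$. After the last phase it is thus below $2K$. By Lemma 1(b) and (c), the final two epochs give every node $V_v=\mathbb F^\Lambda$, except with probability at most $n/q$ times their number of transmissions.

Each step fails with probability at most $n^2/q$ times its number of transmissions. Summing over the steps gives $n^2N/q$. Counting the epochs gives the stated time. ∎

### D. Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Suppose that some cut between $(u,t_0)$ and $(v,t_1)$ has capacity $k<\lceil d/b\rceil$. Then $kb\le d-1$. Let $x_u$ be uniform on $\mathbb F^d$, and let all other inputs be zero. Fix the randomness of the protocol.

By induction on time, every state on the sink side is a function of the $k$ packets on the cut. The output of $v$ thus takes at most $q^{kb}$ values. It equals $S=x_u$ with probability at most $q^{kb-d}\le1/2$. Averaging over the randomness gives a contradiction. ∎

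*Corollary 1.* Consider $K+n-2$ consecutive windows of $B$ rounds, and a finite cut between two nodes. The set of nodes on its source side is nonempty, proper and nondecreasing in time. It therefore changes in at most $n-2$ windows. In each of the other windows, strong connectivity forces a transmission into the cut. Hence
$$D(K)\le(K+n-2)B.$$

Take $s=\lceil b/2\rceil$, and divide the coordinates into $\lceil d/(ns)\rceil$ batches of $n$ packets each. Apply Theorem 1 to the batches in turn, with $K=n$ and $D=2nB$. The header has at most $16n^2\le b/2$ symbols, so it fits in the packet. The total time is
$$O\big(\lceil d/(ns)\rceil\,nB\log^2n\big)=O\big((d/b+n)B\log^2n\big).$$

For the lower bound, place the nodes on a line, with one transmission per node and round. Let a transmission reach the sender's neighbors in rounds divisible by $B$, and nobody in the other rounds.

A flow of value $k=\lceil d/b\rceil$ from node 1 to node $n$ uses at least $k$ received transmissions of node 1. The last of these occurs no earlier than round $kB$, and its path needs $n-2$ further hops. The flow therefore needs $(k+n-2)B$ rounds, and Theorem 2 completes the proof. ∎

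### E. Proof of Theorem 3

We use the following special case of [21, Proposition 4]. Let $F$ be $L$-smooth and $\mu$-strongly convex, and let $y^0=w^0$. Consider
$$w^k=y^{k-1}-\tfrac1L\big(\nabla F(y^{k-1})+\xi_k\big),\qquad y^k=w^k+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(w^k-w^{k-1}).$$
Then, with $\theta=(1-\kappa^{-1/2})^{1/2}$,
$$\sqrt{F(w^k)-F^*}\le\theta^k\sqrt{2(F(w^0)-F^*)}+\sqrt{2/\mu}\,\sum_{j=1}^k\theta^{k-j}\|\xi_j\|.$$

Each node rounds every coordinate of its gradient to the nearest multiple of $\eta$. First consider the iteration in which the rounded gradients are averaged exactly. Then $\|\xi_k\|\le\eta\sqrt d$. Since $1/(1-\theta)\le2\sqrt\kappa$,
$$\sqrt{F(w^k)-F^*}\le\theta^k\sqrt{2\Delta}+\tfrac12\sqrt\varepsilon.\tag{9}$$
For $k=\lceil\sqrt\kappa\ln(8\Delta/\varepsilon)\rceil$, the right side is at most $\sqrt\varepsilon$.

It remains to check that the sums do not overflow. Let $w^*$ be the minimizer of $F$. By (9), $F(w^k)-F^*\le4\Delta$ for all $k$. Strong convexity gives $\|w^k-w^*\|\le2\sqrt{2\Delta/\mu}$, and hence $\|y^k-w^*\|\le6\sqrt{2\Delta/\mu}$. Since $\|w^0-w^*\|\le\sqrt{2\Delta/\mu}$, we obtain $\|\nabla F_i(y^k)\|\le G$.

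In units of $\eta$, each coordinate of the sum of the rounded gradients is thus an integer of absolute value at most $n(G/\eta+1)<q/2$. It is determined by its residue modulo $q$. When all summations succeed, the nodes therefore follow the above iteration exactly. Applying Theorem 1 or Corollary 1 to each of the $k$ summations gives the stated time and failure probability. ∎
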